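# SIGNAL RECONSTRUCTION FROM COMPRESSED MEASUREMENTS BY SHIFTING ROWS AND SUMMING COLUMNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main reconstruction theorem in U.S. Patent 7,584,396 of Cormode and Muthukrishnan, with one necessary correction. Let $0<\epsilon\le1$ and $c\ge1$. For each fixed signal in $\mathbb R^n$, with probability at least $1-n^{-c}$, a set of $O(ck\log^3 n/\epsilon^2)$ random linear measurements yields a $k$-term representation in a given orthonormal basis whose squared error is within a factor $1+\epsilon$ of the best $k$-term error. With unit-cost arithmetic, decoding takes time $O(ck\log^3 n/\epsilon^2)$, and the measurement vectors are built in time $O(cn^2\log n)$ from $O(c\log n)$ random bits. The patent prints the factor as $1+\epsilon^2$. We prove that this is impossible in general with $k$ terms, and that the same measurements achieve it with $2k$ terms.

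## REFERENCES CITED

1. G. Cormode, S. Muthukrishnan. U.S. Patent 7,584,396 B1, 2009.
2. G. Cormode, S. Muthukrishnan. Towards an algorithmic theory of compressed sensing. DIMACS TR 2005-25.
3. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
4. E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. arXiv:1110.4414.
5. A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: optimizing time and measurements. arXiv:0912.0229.
6. K. G. Larsen, J. Nelson, H. Nguyen, M. Thorup. Heavy hitters via cluster-preserving clustering. FOCS 2016.
7. V. Nakos, Z. Song. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. arXiv:1903.02742.
8. R. Pagh. Compressed matrix multiplication. ITCS 2012.
9. K. Bringmann, N. Fischer, V. Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427.
10. O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
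11. M. Cheraghchi, P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. arXiv:1504.07648.
12. A. Amrollahi, A. Zandieh, M. Kapralov, A. Krause. Efficiently learning Fourier sparse set functions. NeurIPS 2019.
13. A. Gilbert, M. Strauss, J. Tropp, R. Vershynin. Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors. Allerton 2006.
14. R. Tarjan, A. Yao. Storing a sparse table. Comm. ACM 22, 1979.
15. D. Needell, J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal. 26, 2009.
16. R. Impagliazzo, D. Zuckerman. How to recycle random bits. FOCS 1989.
17. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS 43, 2006.

## BACKGROUND

Sparse approximation asks how well a signal can be described by a few vectors from a dictionary. For an orthonormal dictionary, the best choice is to keep the largest coefficients. Compressed Sensing seeks a nearly as good description from far fewer inner products than there are coefficients.

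Cormode and Muthukrishnan [1, 2] gave a scheme whose error is close to the optimum for the given signal, and whose decoding time depends only polylogarithmically on the signal length. It composes three devices, which separate the large coefficients, identify them and estimate them. Later schemes [5–9] reduce the number of measurements by means of further machinery. The aim here is to reduce the proof while keeping every resource bound of the original theorem.

## SUMMARY

The coefficients are laid out in a rectangular array. Each row receives a random shift and a random sign, and the columns are summed. This is repeated once for each bit of the row number, negating the rows in which that bit is 1. If one entry dominates a column, the sign changes of that column's sum spell out its row.

The decoder treats every column as though this had happened, and never checks. A deterministic inequality shows that no check is needed: the error at any coefficient, large or small, found or missed, is at most the noise that coefficient sees in its column. One second-moment calculation bounds the noise. A median over trials and a truncation finish the proof.

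## DESCRIPTION OF THE DRAWINGS

FIG. 1 shows the scheme and the lemma that accounts for each step.

```
   coefficients, as a 2^L by B array
                 |
   shift and sign rows, sum columns      (Lemma 2)
                 |
   write one entry for each column       (Lemma 1)
                 |
   take the median of r trials           (Lemma 3)
                 |
   keep the k largest entries            (Lemma 4)

               FIG. 1
```

## DETAILED DESCRIPTION

**Notation.** Throughout, $n\ge2$, $1\le k\le n$, $0<\epsilon\le1$ and $c\ge1$. Logarithms are binary and $\|\cdot\|$ is the Euclidean norm. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. "Largest" refers to absolute value, with ties broken arbitrarily. Arithmetic and comparisons on reals, and operations on $O(\log n)$-bit words, have unit cost.

The dictionary $\Psi$ is a given $n\times n$ matrix with orthonormal rows. A signal $A\in\mathbb R^n$ has coefficients $\theta=\Psi A$. If $K$ indexes the $k$ largest of these, the best $k$-term representation $R^k_{opt}$ has error
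$$\tau=\|A-R^k_{opt}\|=\|\theta_{K^c}\|.$$
A scheme draws a transform matrix $T$ independently of $A$, forms $\Psi'=T\Psi$, and measures $\Psi'A=T\theta$. Its decoder outputs a representation $R$ as a list of indices and coefficients. By Parseval's identity, all errors may be computed on coefficients.

**The statement to be proved.** The main theorem of [1] is its result for arbitrary signals. It asserts a $k$-term output with the following attributes.

| Attribute | Printed in [1] | Proved here |
|---|---|---|
| Number of measurements | $O(ck\log^3n/\epsilon^2)$ | the same |
| Failure probability | $n^{-c}$ | the same |
| Decoding time | $O(c^2k\log^3n/\epsilon^2)$ | $O(ck\log^3n/\epsilon^2)$ |
| Time to build $\Psi'$ | $O(cn^2\log n)$ | the same |
| Bits describing $T$ | $O(c^2\log n)$ | $O(c\log n)$ |
| Squared error | $(1+\epsilon^2)\tau^2$ | $(1+\epsilon)\tau^2$, or $(1+\epsilon^2)\tau^2$ with $2k$ terms |

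The last row is false as printed, as Proposition 7 shows. The factor $1+\epsilon$ is evidently the intended one. It is the factor announced in [2], and the patent itself uses it when discussing corrupted measurements. The patent's supplementary results on restricted signal classes and on corruption are not treated here.

**Relation to earlier work.** Count-Sketch [3] has a very short analysis, but its decoder examines all $n$ coordinates. Fast decoders have used iteration on a residual [5], graph clustering [6], or tree search with a tail estimate [7]. The most elementary route we know is that of [1] and Pagh [8]: isolate the heavy coordinates, identify them by bit tests or a code, and then estimate the resulting candidates. Bringmann, Fischer and Nakos [9, Lemma 7] give a recent self-contained treatment following [8]. Their sketch has fewer rows than ours, but its stated storage is $O(\log^2n)$ words at polynomially small failure probability.

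Compared with that route, the proof below has no class of heavy coordinates to track, no isolation event, no error-correcting code and no separate estimation stage. Lemma 1 covers identification, estimation and false reports together. The array layout also makes every decoded position consistent with its column, and lets one trial be applied to a vector in linear time.

The individual devices have precedents:

- Signed sums and medians are from [3].
- Reading bits from the sign changes of a character is the idea of Goldreich and Levin [10]. It is combined with linear hashing in sparse Walsh–Hadamard transforms [11, 12], whose measurements are the closest to ours.
- Chaining Pursuit [13] takes medians of separately decoded trials, inside an iterative algorithm.
- Hashing by displacing rows goes back to [14].
- Lemma 3 is standard amplification by expander walks [16, 17], and Lemma 4 adapts the usual pruning argument, as in [15].

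Apart from textbook facts, we use one outside result. It serves only to shorten the description of $T$.

> **Fact** (Margulis, Gabber–Galil; see [17, Theorem 8.2]). For every $q$, consider the 8-regular multigraph on $\mathbb Z_q^2$ joining $(x,y)$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. Its symmetric transition matrix $W$ has norm at most $5\sqrt2/8$ on the vectors of sum zero.

**Defining the transform matrix.** Let $B=2^b$ be the least power of two with
$$B\ge 2^{11}k\log n/\epsilon^2 .$$
If $B\ge n$, take $T=I$ and select the largest coefficients directly, which meets all the bounds. From now on assume $B<n$.

Put $L=\lceil\log n\rceil-b$ and $q=2^LB$, so that $n\le q<2n$ and $2\le L+1\le\log n$. Pad $\theta$ with zeros and view it as an array $\theta(u,v)$, with rows $u\in\mathbb F_2^L$ and columns $v\in\mathbb F_2^b$. Let $e_1,\dots,e_L$ be the unit vectors of $\mathbb F_2^L$, and let $e_0=0$.

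A *trial* consists of a uniform $a\in\mathbb F_2^L$ and an independent $b\times L$ matrix $M$ with entries $M_{jl}=h_{j+l}$, where $h_2,\dots,h_{b+L}$ are independent uniform bits. For each $d\ne0$, the vector $Md$ is uniform. Indeed, if $l$ is the last nonzero position of $d$, then $(Md)_j$ is $h_{j+l}$ plus bits of smaller index. The trial takes the measurements
$$y_\ell(w)=\sum_{u}(-1)^{\langle a+e_\ell,u\rangle}\,\theta(u,w+Mu),\qquad w\in\mathbb F_2^b,\quad 0\le\ell\le L. \tag{1}$$

The matrix $T$ stacks $r$ trials, where $r$ is the least odd integer at least $(c+1)\log n$. A trial needs $2L+b-1\le2\log q$ bits, so it can be read from the leading bits of a vertex of $\mathbb Z_q^2$. Start a random walk on the graph above at a uniform vertex, and read one trial every 30 steps. Each trial then has the required distribution.

**Reconstruction of coefficients.** For each trial, start from $z=0$, stored as an empty list. For every column $w$, define $\hat u\in\mathbb F_2^L$ by
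$$\hat u_\ell=1\iff y_0(w)\,y_\ell(w)<0,$$
and write
$$z(\hat u,\,w+M\hat u)=(-1)^{\langle a,\hat u\rangle}y_0(w).$$
Let $\hat\theta$ be the coordinatewise median of the $r$ vectors $z$, with the padding discarded. Output the $k$ largest entries of $\hat\theta$.

**Analysis.** Fix a trial and a position $i=(u,v)$, and put $w=v+Mu$. Separating row $u$ from the other rows in (1) gives
$$(-1)^{\langle a+e_\ell,u\rangle}y_\ell(w)=\theta_i+Z_\ell,\qquad Z_\ell=\sum_{d\ne0}(-1)^{\langle a+e_\ell,d\rangle}\,\theta(u+d,v+Md). \tag{2}$$

**Lemma 1.** *For every $a$ and $M$, we have $|z_i-\theta_i|\le\max_\ell|Z_\ell|$.*

*Proof.* Only column $w$ can write to position $i$, and it does so exactly when $\hat u=u$. In that case $z_i=\theta_i+Z_0$.

Otherwise $z_i=0$, and we need $|\theta_i|\le\max_\ell|Z_\ell|$. If this failed, all the numbers $\theta_i+Z_\ell$ would have the same nonzero sign. By (2), $y_0(w)y_\ell(w)$ would then have sign $(-1)^{u_\ell}$ for each $\ell\ge1$, forcing $\hat u=u$. ∎

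Set $\delta=\epsilon\tau/\sqrt{50k}$. The decoder does not use this quantity.

**Lemma 2.** *For each position $i$ and each trial, $\Pr[\,|z_i-\theta_i|>\delta\,]\le1/32$.*

*Proof.* Let $t>\delta$ and condition on $M$. Distinct characters of the uniform vector $a+e_\ell$ are orthogonal, so $\mathbb E[Z_\ell^2\mid M]=\sum_{d\ne0}\theta(u+d,v+Md)^2$. Hence
$$\Pr[\,|Z_\ell|>t\mid M\,]\le\sum_{d\ne0}\min\Big\{1,\frac{\theta(u+d,v+Md)^2}{t^2}\Big\}.$$
This is trivial if some summand equals 1, and is Chebyshev's inequality otherwise. Now average over $M$. Each $v+Md$ is uniform over the $B$ columns, so
$$\Pr[\,|Z_\ell|>t\,]\le\frac1B\sum_j\min\Big\{1,\frac{\theta_j^2}{t^2}\Big\}\le\frac{k+\tau^2/t^2}{B}\le\frac{51k}{\epsilon^2B}\le\frac1{32\log n}.$$
Let $t$ decrease to $\delta$, which also covers the case $\tau=0$. Sum over the $L+1\le\log n$ values of $\ell$ and apply Lemma 1. ∎

**Lemma 3.** *With probability at least $1-n^{-c}$, we have $|\hat\theta_i-\theta_i|\le\delta$ for all $i$.*

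*Proof.* Fix $i$, and call a trial bad if $|z_i-\theta_i|>\delta$. We claim that any $s$ specified trials are all bad with probability at most $16^{-s}$. The median errs by more than $\delta$ only if more than $r/2$ trials are bad. Given the claim, this has probability at most $2^r16^{-r/2}=2^{-r}\le n^{-c-1}$, and summing over $i$ proves the lemma.

For the claim, let $f$ be the constant unit vector on $\mathbb Z_q^2$, let $J=ff^{\mathsf T}$, and let $\Pi$ be the coordinate projection onto the vertices giving bad trials. Lemma 2 gives $\|\Pi J\Pi\|=\|\Pi f\|^2\le1/32$. The Fact gives $\|W^{30j}-J\|\le(5\sqrt2/8)^{30}<1/32$ for $j\ge1$. Thus $\|\Pi W^{30j}\Pi\|\le1/16$. If $j_1,\dots,j_{s-1}$ are the gaps between the specified trials, the probability in question is
$$(\Pi f)^{\mathsf T}(\Pi W^{30j_1}\Pi)\cdots(\Pi W^{30j_{s-1}}\Pi)(\Pi f)\le16^{-s}.\qquad∎$$

With independent trials the claim is immediate from Lemma 2. A reader content with $O(c\log^2n)$ random bits may therefore omit both the last paragraph and the Fact.

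**Lemma 4.** *If $|\hat\theta_i-\theta_i|\le\delta$ for all $i$, and $S$ indexes the $k$ largest entries of $\hat\theta$, then $\|\theta-\hat\theta_S\|\le\tau+2\sqrt{2k}\,\delta$.*

*Proof.* Let $\phi$ equal $\hat\theta$ on $K\cup S$ and $\theta$ elsewhere, so that $\|\phi-\theta\|\le\sqrt{2k}\,\delta$. The choice of $S$ gives $\|\phi_S\|\ge\|\phi_K\|$, and hence $\|\phi_{S^c}\|\le\|\phi_{K^c}\|$. Since $\hat\theta_S=\phi_S$,
$$\|\theta-\hat\theta_S\|\le\|\theta-\phi\|+\|\phi_{S^c}\|\le\|\theta-\phi\|+\|\phi_{K^c}\|\le2\|\theta-\phi\|+\tau.\qquad∎$$

**Theorem 5.** *Let $n\ge2$, $1\le k\le n$, $0<\epsilon\le1$, $c\ge1$, and let $\Psi$ be orthonormal. For each fixed $A\in\mathbb R^n$, with probability at least $1-n^{-c}$, the decoder returns from $\Psi'A$ a representation $R$ with at most $k$ terms such that*
$$\|R-A\|^2\le(1+\epsilon)\,\|R^k_{opt}-A\|^2 .$$
*The dictionary $\Psi'=T\Psi$ has $O(ck\log^3n/\epsilon^2)$ vectors, and $T$ is described by $O(c\log n)$ bits. In the unit-cost model, decoding takes time $O(ck\log^3n/\epsilon^2)$ and $\Psi'$ is built in time $O(cn^2\log n)$.*

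*Proof.* *Error.* By Lemmas 3 and 4, with the stated probability $\|R-A\|\le(1+2\epsilon/5)\tau$. For $\epsilon\le1$ we have $(1+2\epsilon/5)^2\le1+\epsilon$.

*Size.* There are $rB(L+1)=O(ck\log^3n/\epsilon^2)$ measurements. The walk is described by $2\log q+90(r-1)=O(c\log n)$ bits.

*Decoding.* Each of the $rB$ columns costs $O(L)$ operations, since $M\hat u$ is an exclusive-or of at most $L$ words. Radix sort groups the $rB$ written entries by position in time $O(rB\log n)$. A position written fewer than $r/2$ times has median zero. At most $2B$ positions remain, so linear-time selection finds their medians, and then the $k$ largest, in time $O(rB)$.

*Construction.* It suffices to apply one trial to one vector in time $O(n)$, because there are $r$ trials and $\Psi$ has $n$ columns. Tabulate all $Mu$ and $\langle a,u\rangle$ in time $O(L2^L)$, which is $O(n)$ since $L\le B$.

For each $w$, form the table $F(u)=(-1)^{\langle a,u\rangle}\theta(u,w+Mu)$, so that $y_\ell(w)=\sum_u(-1)^{\langle e_\ell,u\rangle}F(u)$. Compute $y_L(w)$ directly. Then halve the table by adding entries that differ only in the last bit. This preserves the sums for $\ell<L$, so we may repeat until only $y_0(w)$ is left. The cost is $O(2^L+2^{L-1}+\cdots)=O(2^L)$ for each $w$, and $O(n)$ in all. ∎

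In particular, a signal with at most $k$ nonzero coefficients is recovered exactly with probability at least $1-n^{-c}$. This completes the proof of the main theorem.

**The factor $1+\epsilon^2$.** The two remaining statements account for the factor printed in [1]. Both phenomena were found by Price and Woodruff [4]. The first follows their Theorem 3.1. The second uses their planted pair of nearly equal coefficients, with a direct Gaussian calculation in place of communication complexity.

**Proposition 6.** *Under the hypotheses of Theorem 5, keeping the $\min(2k,n)$ largest entries of $\hat\theta$ gives $\|R-A\|^2\le(1+\epsilon^2)\|R^k_{opt}-A\|^2$, with the same probability and costs.*

*Proof.* The case $T=I$, where $\hat\theta=\theta$, is trivial. So let $B<n$, which implies $2k<n$, and assume the event of Lemma 3. Let $S$ be the set kept. Since $|S\setminus K|=k+|K\setminus S|\ge2|K\setminus S|$, we can assign disjoint pairs $\{j,j'\}\subseteq S\setminus K$ to the indices $i\in K\setminus S$.

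From $|\hat\theta_i|\le|\hat\theta_j|$ we get $|\theta_i|\le|\theta_j|+2\delta$, so $\theta_i^2\le2\theta_j^2+8\delta^2$. The same holds for $j'$, and averaging gives $\theta_i^2\le\theta_j^2+\theta_{j'}^2+8\delta^2$. Therefore
$$\|\theta-\hat\theta_S\|^2\le2k\delta^2+\tau^2+\|\theta_{K\setminus S}\|^2-\|\theta_{S\setminus K}\|^2\le\tau^2+10k\delta^2\le(1+\epsilon^2)\tau^2.\qquad∎$$

**Proposition 7.** *Let $n$ be even and sufficiently large, $k=1$ and $\epsilon^2=1/(2\sqrt n)$. Suppose a randomized scheme takes $m$ linear measurements chosen independently of the signal. Suppose also that on every signal, with probability at least $2/3$, it returns at most one term with squared error at most $(1+\epsilon^2)\tau^2$. Then $m\ge n/1600$.*

For these parameters and $c=1$, the statement printed in [1] would give $m=O(\sqrt n\log^3n)$, a contradiction.

*Proof.* Let $f_1,\dots,f_n$ be the standard basis of $\mathbb R^n$, and put $t=n^{-1/2}$ and $d_p=f_{2p-1}-f_{2p}$. Independently choose a uniform $p\in\{1,\dots,n/2\}$, a uniform sign $\sigma$ and a standard Gaussian vector $g$. Take
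$$\theta=f_{2p-1}+f_{2p}+t(4\sigma d_p+g).$$
For large $n$, with probability at least $0.9$ we have $|g_{2p-1}|,|g_{2p}|\le3$, $\max_j|g_j|\le\sqrt n$ and $\|g\|^2\le2n$. On this event, the member of the pair favored by $\sigma$ is at least $1+t$, every other entry has absolute value at most 1, and $\tau^2\le3$. An output that does not use the favored position then has squared error at least
$$\|\theta\|^2-1\ge\tau^2+2t>(1+\epsilon^2)\tau^2 .$$
So the scheme lets us guess $\sigma$ from $(T,p,T\theta)$ with probability at least $0.9\cdot\frac23=0.6$.

Now fix $T$ and $p$, and let $P$ be the orthogonal projection onto the row space of $T$. The measurements are a function of $P\theta$. For $\sigma=\pm1$, the two laws of $P\theta$ are Gaussians on that space with covariance $t^2I$ and means $8t\|Pd_p\|$ apart. Their total variation distance is at most $8\|Pd_p\|/\sqrt{2\pi}\le4\|Pd_p\|$. Any guess therefore succeeds with probability at most $\frac12+2\|Pd_p\|$.

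The vectors $d_p/\sqrt2$ are orthonormal, so $\sum_p\|Pd_p\|^2\le2\operatorname{tr}P\le2m$. By Cauchy–Schwarz, $\mathbb E_p\|Pd_p\|\le2\sqrt{m/n}$. Hence $0.6\le\frac12+4\sqrt{m/n}$, that is, $m\ge n/1600$. ∎

## WHAT IS PROVED

1. For each fixed signal, the scheme above returns at most $k$ terms with squared error at most $(1+\epsilon)\tau^2$, within all the probability and resource bounds of the main theorem of [1] (Theorem 5).
2. The scheme of item 1, keeping up to $2k$ terms, attains squared error at most $(1+\epsilon^2)\tau^2$ within the same bounds (Proposition 6).
3. No scheme with that number of measurements attains the factor $1+\epsilon^2$ with $k$ terms for all values of the parameters (Proposition 7).
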